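# A short proof of geometric ergodicity for conditional simulation of generalised shot noise Cox processes

Claude

*Autonomous unpublished manuscript*

### Abstract

Møller and Torrisi proved, by two separate arguments, that the birth–death and birth–death–move algorithms for conditional simulation of a generalised shot noise Cox process are $V$-uniformly ergodic. We give one short, self-contained proof of both results. As in their work, the prior is locally stable, the cluster intensities are bounded away from zero, and the kernel satisfies upper and lower bounds. In addition, either the prior allows the insertion of any point, in a quantitative sense, or moves are used and the kernel is positive at the data. The proof lets the chain wait at a minimal configuration, where every proposed death is rejected. Two assumptions of the original birth–death–move result are not needed, including the upper bound on the cluster intensities.

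*Keywords:* Conditional simulation; geometric ergodicity; local stability; Metropolis–Hastings algorithm; shot noise Cox process; small set

2020 Mathematics Subject Classification: Primary 60G55; 60J22. Secondary 62M30

## 1. Introduction

Statistical inference for a Cox cluster process often requires simulation of the unobserved clusters, given the observed points. For the *generalised shot noise Cox processes* (GSNCPs) of Møller and Torrisi [6], the unobserved object is a point process $\Phi$ whose points $u=(c,b,\gamma)$ consist of a centre $c\in\mathbb R^d$, a bandwidth $b>0$, and an intensity $\gamma>0$. Given $\Phi=\phi$, the observed process $X$ is Poisson with intensity function

$$Z_\phi(\xi)=\sum_{(c,b,\gamma)\in\phi}\gamma\,k_b(c,\xi),$$

where each $k_b(c,\cdot)$ is a probability density on $\mathbb R^d$.

Propositions 5 and 6 of [6], which together we regard as the main theorem of that paper, give conditions under which a Metropolis–Hastings chain for $\Phi$ given the data is $V$-uniformly ergodic. The first treats births and deaths only, and the second includes moves. Most of the work lies in showing that the configurations with at most $N$ points form a small set. The obstacle is that the empty configuration, where such chains are usually made to regenerate, cannot explain the data and is not a state.

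We let the *minimal* states take its place. The chain can descend to any minimal subset of its current state. It can then wait there, because a proposed death is automatically rejected. This one estimate serves both algorithms.

Section 2 reviews earlier work and fixes the setting. Section 3 contains the result and its proof, and Section 4 compares the proof with the original.

## 2. Background

### 2.1. Earlier work

The following ingredients are borrowed.

(i) The algorithm is due to Geyer and Møller [2]. Geyer [1] proved geometric ergodicity for locally stable targets, using an exponential drift function and letting the chain descend to, and wait at, the empty configuration; see also Chapter 7 of [7]. Lemmas 1 and 3 below adapt this argument.

(ii) Møller [5] treated conditional simulation for a Poisson prior and a fixed bandwidth, and [6] extended this to GSNCPs. The ratio bound (3) comes from these papers. The two routes in Lemma 2 are those of [6]: insert new points and delete the old ones, or descend to one point and move it.

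(iii) Our estimate for the move is the usual minorisation of an independence sampler with bounded weights; see Mengersen and Tweedie [4].

(iv) The passage from drift and small sets to convergence is Harris' theorem. We include a proof, following Hairer and Mattingly [3].

Recently, van Lieshout and Lu [8] have discussed convergence of a different sampler for cluster processes, whose states also assign the data points to clusters. The contribution of the present paper is the simplified small set argument in Section 3.2.

### 2.2. Setting and notation

Let $W\subset\mathbb R^d$ be a Borel set of finite, positive volume, and suppose that $X\cap W=x=\{x_1,\dots,x_m\}$ is observed, with $m\ge1$. The process $\Phi$ is a finite subset of a Borel set

$$D\subseteq\mathbb R^d\times(0,\infty)\times(\varepsilon,\infty),\qquad\varepsilon>0.$$

It has a density $p$ with respect to the law $\nu$ of a Poisson process on $D$, whose intensity measure $\mu$ is diffuse with $0<\mu(D)<\infty$. Put $\bar\mu=\mu/\mu(D)$. We write $|\phi|$ for cardinality, and omit the braces around $u$ in $\phi\cup u$ and $\phi\setminus u$.

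The conditional distribution $\Pi$ of $\Phi$ has a $\nu$-density proportional to

$$\pi(\phi)=p(\phi)\exp\Big(-\int_WZ_\phi(\xi)\,d\xi\Big)\prod_{i=1}^mZ_\phi(x_i).\tag{1}$$

As in [6], this distribution is understood to exist, i.e. $0<\int\pi\,d\nu<\infty$. The state space is $\Omega_x=\{\phi:\pi(\phi)>0\}$, and its elements are called *states*.

Fix $0<q_1<1$ and $0<q_2\le1$. Put $q_+=q_1q_2$, $q_-=(1-q_1)q_2$, and

$$r(\phi,u)=\frac{q_-\,\mu(D)\,\pi(\phi\cup u)}{q_+\,(|\phi|+1)\,\pi(\phi)}.$$

At a state $\phi$, the algorithm independently draws $u\sim\bar\mu$ and a uniform point $v\in\phi$, and makes one of three proposals.

| Proposal | Chosen with probability | Accepted with probability |
|---|---|---|
| birth, $\phi\cup u$ | $q_+$ | $\min\{1,r(\phi,u)\}$ |
| death, $\phi\setminus v$ | $q_-$ | $\min\{1,1/r(\phi\setminus v,v)\}$ |
| move, $(\phi\setminus v)\cup u$ | $1-q_2$ | $\min\{1,\pi((\phi\setminus v)\cup u)/\pi(\phi)\}$ |

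Proposals outside $\Omega_x$ are rejected, and a rejection leaves the chain at $\phi$. Denote the transition kernel by $P$.

The distribution $\Pi$ is invariant by the usual detailed balance argument. By the Slivnyak–Mecke formula [7],

$$\int\sum_{u\in\phi}f(\phi\setminus u,u)\,d\nu(\phi)=\iint f(\phi,u)\,d\mu(u)\,d\nu(\phi)$$

for measurable $f\geq 0$. Hence, under $\pi\,d\nu$, the flows $\phi\to\phi\cup u$ and $\phi\cup u\to\phi$ both have $(\nu\times\mu)$-density $\min\{q_+\pi(\phi)/\mu(D),\,q_-\pi(\phi\cup u)/(|\phi|+1)\}$. A move is a Metropolis step whose proposal is symmetric with respect to $\nu$.

## 3. Geometric ergodicity

### 3.1. Conditions and main result

We keep the labels used in [6], apart from (b′).

- **(a)** There is a $\Lambda<\infty$ such that $p(\phi\cup u)\le\Lambda p(\phi)$ for all finite $\phi\subset D$ and $u\in D$.
- **(b)** For each $n\geq1$ there is a measurable $h_n:D\to(0,\infty)$ such that $p(\phi\cup u)\ge h_n(u)p(\phi)$ for all $u\in D$ and all states $\phi$ with $|\phi|\le n$.
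- **(b′)** We have $q_2<1$, and $k_b(c,x_i)>0$ on $D$ for every $i$.
- **(c)** There is a $\delta>0$ such that $\int_Wk_b(c,\xi)\,d\xi\ge\delta$ on $D$.
- **(e)** There are $0<\delta'\le\delta''<\infty$ such that $k_b(c,x_i)\in\{0\}\cup[\delta',\delta'']$ on $D$ for every $i$.

**Proposition 1.** *In the setting of Section 2.2, suppose that (a), (c), (e), and at least one of (b) and (b′) hold. Let $\beta>1$ and $V(\phi)=\beta^{|\phi|}$. Then the chain is $V$-uniformly ergodic: there are $C<\infty$ and $0<\rho<1$ such that*

$$|P^tg(\phi)-\Pi g|\le C\rho^tV(\phi)$$

*for every $\phi\in\Omega_x$, every $t\ge0$, and every measurable $g$ with $|g|\le V$.*

**Remark 1.** Proposition 5 of [6] is contained in case (b), with $q_2=1$. Its further condition (d), that $k_b(c,x_i)>0$ on a set of positive $\mu$-measure for each $i$, holds whenever $\Pi$ exists.

Proposition 6 of [6] is contained in case (b′). The kernel condition in (b′) is condition (37) of [6] as it is explained and used there, namely positivity of the likelihood at all nonempty configurations. That proposition also assumes that $p$ is constant on one-point states (condition (f)) and that $\gamma$ is bounded above on $D$ (condition (g)). We need neither.

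### 3.2. Small sets

The hypotheses of Proposition 1 are in force from now on. We first record three consequences of (1).

First, by (a), positivity of $p$ passes to subsets. Therefore

$$\text{a subset $\psi$ of a state is a state if and only if $Z_\psi(x_i)>0$ for all $i$.}\tag{2}$$

In particular, every set lying between two nested states is a state. Also, every state contains a state with at most $m$ points, obtained by keeping one contributing point for each $x_i$.

Second, (e) gives $Z_\phi(x_i)\ge\varepsilon\delta'$ for every state $\phi$. Thus, for $u=(c,b,\gamma)\notin\phi$,

$$\frac{\pi(\phi\cup u)}{\pi(\phi)}\le\Lambda e^{-\delta\gamma}\Big(1+\frac{\gamma\delta''}{\varepsilon\delta'}\Big)^m.\tag{3}$$

The right-hand side is bounded in $\gamma$, so there is a constant $0<R<\infty$ with

$$r(\phi,u)\le\frac{R}{|\phi|+1},\qquad\phi\in\Omega_x,\ u\notin\phi.\tag{4}$$

Third, if $s$ is the sum of the intensities in $\phi$, then

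$$\pi(\phi)\le p(\emptyset)\Lambda^{|\phi|}e^{-\delta s}(\delta''s)^m\le H\Lambda^{|\phi|}\tag{5}$$

for a constant $H<\infty$. Since $|\phi|$ is Poisson distributed under $\nu$, it follows that $\Pi V<\infty$.

Call a state *minimal* if none of its proper subsets is a state, and let $S_n=\{\phi\in\Omega_x:|\phi|\le n\}$.

**Lemma 1.** *If $\phi\in S_n$ contains the minimal state $\psi$, then*

$$P^n(\phi,\{\psi\})\ge\kappa_n:=\Big(\frac{q_-}{n+R}\Big)^n.$$

*Proof.* Delete the points of $\phi\setminus\psi$ one at a time, and then stay at $\psi$ until time $n$. All the configurations visited are states, by (2). By (4), a prescribed deletion along this path, from a state with $j\le n$ points, has probability at least $(q_-/j)\min\{1,j/R\}\ge q_-/(n+R)$. Each stay has probability at least $q_-$, since every death proposed at $\psi$ is rejected. ∎

**Lemma 2.** *For every $N\ge1$ there are an integer $T\ge1$ and a nonzero measure $Q$ on $\Omega_x$ such that $P^T(\phi,\cdot)\ge Q$ for all $\phi\in S_N$.*

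*Proof.* Since $\nu(\Omega_x)>0$ and $\emptyset\notin\Omega_x$, there is a least $\ell\ge1$ for which

$$G=\{(u_1,\dots,u_\ell)\in D^\ell:\{u_1,\dots,u_\ell\}\in\Omega_x\}$$

has positive $\bar\mu^\ell$-measure. Shorter tuples almost never form states, so almost every tuple in $G$ forms a minimal state.

*Case (b).* Put $n=N+\ell$. Because $\int_Wk_b(c,\xi)\,d\xi\le1$, adding a new point $u=(c,b,\gamma)$ to a state with fewer than $n$ points multiplies $\pi$ by at least $e^{-\gamma}h_n(u)$. The result is therefore a state, and the $\bar\mu$-density of proposing and accepting this birth is at least

$$\alpha(u)=\min\{q_+,\ q_-\mu(D)e^{-\gamma}h_n(u)/n\}>0.$$

Starting at $\phi\in S_N$, add the points of a tuple in $G$. These are almost surely distinct and outside $\phi$, as $\mu$ is diffuse. Then descend to the new points by Lemma 1. For measurable $F\subseteq\Omega_x$, this gives

$$P^{\ell+n}(\phi,F)\ge\kappa_n\int_G\mathbf 1(\{u_1,\dots,u_\ell\}\in F)\prod_{j=1}^\ell\alpha(u_j)\,d\bar\mu^\ell=:Q(F).$$

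The measure $Q$ is nonzero because $\alpha>0$ and $\bar\mu^\ell(G)>0$.

*Case (b′).* By (2), each point of a state forms a state on its own, necessarily minimal. In particular, $\ell=1$. By (5), a move from a one-point state to $\{u\}$ is accepted with probability at least $\pi(\{u\})/(H\Lambda)$. Descend from $\phi\in S_N$ to any one of its points by Lemma 1, and make one move. This gives

$$P^{N+1}(\phi,F)\ge\frac{\kappa_N(1-q_2)}{H\Lambda}\int_G\mathbf 1(\{u\}\in F)\,\pi(\{u\})\,d\bar\mu(u)=:Q(F),$$

and $Q$ is nonzero because $\pi(\{u\})>0$ on $G$. ∎

### 3.3. Drift and convergence

**Lemma 3.** *There are $0<\lambda<1$ and $0<K<\infty$ such that $PV\le\lambda V+K$.*

*Proof.* Let $\phi$ be a state with $n\ge R$ points, and choose a state $\psi\subseteq\phi$ with at most $m$ points. By (4), a birth is accepted with probability at most $R/n$. By (2) and (4), the death of a point of $\phi\setminus\psi$ is always accepted. Moves almost surely preserve $V$, so

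$$\frac{PV(\phi)}{V(\phi)}\le1+(\beta-1)\frac Rn-q_-\Big(1-\frac1\beta\Big)\Big(1-\frac mn\Big).$$

As $n\to\infty$, the right-hand side tends to $1-q_-(1-1/\beta)<1$. Hence $PV\le\lambda V$ outside some $S_{n_0}$, for some $\lambda\in(0,1)$. On $S_{n_0}$ we have $PV\le K:=\beta^{n_0+1}$. ∎

What remains is the general argument of [3], which involves no point process theory.

*Proof of Proposition 1.* Put $L=K/(1-\lambda)$, so that $P^tV\le\lambda^tV+L$ for all $t\geq0$. Fix $\theta\in(\lambda,1)$ and $N\ge m$ with $(\theta-\lambda)\beta^N\ge2L$. Take $T$ and $Q$ from Lemma 2, and set

$$A=\frac{L}{Q(\Omega_x)},\qquad U=V+A,\qquad\sigma=\frac{\theta+A}{1+A}<1.$$

Since $V\ge1$, we have $\theta V+A\le\sigma U$. We claim that, if $|g|\le U$, then for all states $\phi$ and $\phi'$,

$$|P^Tg(\phi)-P^Tg(\phi')|\le\theta V(\phi)+\theta V(\phi')+2A\le\sigma U(\phi)+\sigma U(\phi').\tag{6}$$

If $\phi\in S_N$, then $P^T(\phi,\cdot)-Q$ is a nonnegative measure. As $QU\ge L$,

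$$|P^Tg(\phi)-Qg|\le P^TU(\phi)-QU\le\lambda V(\phi)+A.$$

This proves (6) when both states lie in $S_N$. Otherwise $V(\phi)+V(\phi')\ge\beta^N$, and (6) follows from $|P^Tg|\le\lambda V+L+A$ and the choice of $N$.

By (6), the number $y=\sup(P^Tg-\sigma U)$ is finite and satisfies $|P^Tg-y|\le\sigma U$. Repeating the argument with $(P^Tg-y)/\sigma$ in place of $g$, we obtain constants $y_j$ with $|P^{jT}g-y_j|\le\sigma^jU$ for all $j\geq 0$. Now let $j=\lfloor t/T\rfloor$ and apply $P^{t-jT}$ to get

$$|P^tg-y_j|\le\sigma^j(1+L+A)V.$$

Integration against the invariant distribution gives $|\Pi g-y_j|\le\sigma^j(1+L+A)\Pi V$. Consequently,

$$|P^tg-\Pi g|\le(1+L+A)(1+\Pi V)\,\sigma^{\lfloor t/T\rfloor}\,V,$$

which proves the proposition with $\rho=\sigma^{1/T}$. ∎

**Example 1.** Let $D=W_{\mathrm{ext}}\times[b_0,b_1]\times(\varepsilon,\infty)$, where $W_{\mathrm{ext}}\supseteq W$ is bounded and $0<b_0\le b_1<\infty$. Take a Gaussian kernel, a hard-core prior for the centres, and independent marks whose intensities have unbounded support. The prior satisfies (a). The kernel lies between two positive constants for $c,\xi\in W_{\mathrm{ext}}$, so (c), (e), and (b′) hold whenever $q_2<1$. Proposition 1 therefore applies. Neither result of [6] covers this model, since the hard core violates (b) and the intensities violate (g).

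## 4. Concluding remarks

A small set argument must bring states of different sizes to a common distribution at a common time, so it needs a way of spending spare steps. The proofs in [6] do this in two different ways.

For the birth–death algorithm, spare steps are spent on rejected births. The configuration must first be enlarged until rejection is uniformly likely. Three families of acceptance and rejection factors are then estimated inside a multiple integral, after a truncation of the bandwidths and intensities. For the birth–death–move algorithm, spare steps are spent on repeated moves. Their acceptance probabilities are bounded below using (f), (g), and another truncation.

Waiting at a minimal state needs no estimate of a Hastings ratio, so Lemma 1 replaces both constructions. The truncations also disappear, since the weights defining $Q$ need only be positive, not bounded away from zero. Finally, irreducibility and aperiodicity are neither assumed nor checked separately, and no general state space convergence theorem is quoted.
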